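# Relaxation to the Born Rule in Stochastic Mechanics: The Bohm–Vigier Problem for Bound States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1954, Bohm and Vigier proposed that random fluctuations drive any distribution of particle positions to the Born distribution $|\psi_t|^2$. For Nelson's diffusion, this has been proved for special states and is false for some others. We settle the question for all finite-energy superpositions of eigenstates, in every dimension and for singular potentials that include many-body Coulomb systems. Space-time splits into countably many *cells*, which are the components of $\{\psi\neq0\}$ when $\psi$ is continuous. For every positive diffusion coefficient $h$, the particle distribution converges to the Born distribution reweighted on each cell. Hence the Born rule is attractive exactly when there is one cell. This is the case for almost every amplitude of a positive ground state and, if the spectrum is non-resonant, for every nonzero amplitude. For finite superpositions in a box or a harmonic trap, relaxation takes place at rate $e^{-ch^2t}$ whenever it takes place at all. The proof adapts the error analysis of generative diffusion models by Cao, Chen, Luo and Zhou.

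## 1. Introduction

Quantum mechanics postulates that the configuration of a system with wave function $\psi_t$ has density $\rho_t=|\psi_t|^2$. In theories where the configuration follows a trajectory, one may hope to derive this *Born rule* as an equilibrium law. The trajectory solves an ordinary differential equation (ODE) in the de Broglie–Bohm theory and a stochastic differential equation (SDE) in Nelson's mechanics [20]. Both belong to one family indexed by a diffusion coefficient $h\ge0$ [5, 13], and every member preserves the Born rule once it holds.

The members differ when the actual density $q_t$ starts away from $\rho_t$. The ODE transports the ratio $q_t/\rho_t$, so it can relax only after coarse-graining [22]. Bohm and Vigier [6] proposed that noise produces true relaxation. Cufaro Petroni and Guerra [11] turned this into a precise question about Nelson's diffusion: **for which wave functions does $\|q_t-\rho_t\|_{L^1}$ tend to zero for every initial density?** The difficulty is that the equilibrium never stops moving, and the drift is singular on a nodal set that moves with it.

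### Related works

Relaxation was proved for states of the one-dimensional oscillator in [11], where it was also shown to fail for a free wave packet. Stationary states in one dimension were treated in [10]. See [2, §6] for a review.

The closest work is by Hatifi, Willox, Colin and Durt [17]. For smooth densities, they derived the dissipation identity (4) below and inferred convergence from strict monotonicity. This inference is incomplete, because a decreasing quantity can have a positive limit. The conclusion already fails for the first excited state of the oscillator, as the simulations of Hardel, Hervieux and Manfredi [16] illustrate.

That nodes can act as barriers is classical [1, 3]. What has been missing is a proof that they are the only obstruction for time-dependent states. Ergodic theorems for time-inhomogeneous SDEs, such as [15], use Lyapunov functions and regular coefficients. A finite-energy wave function need not even be continuous.

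### Our approach

Cao, Chen, Luo and Zhou [8] studied an ODE–SDE family with common marginals in generative modeling. They observed that $h^2$ is the speed of a Langevin dynamics with a moving equilibrium. They then followed a perturbation of total mass zero in a weighted $L^2$ norm and showed that it is suppressed exponentially in $h^2$. We apply this scheme to the perturbation $q_t-\rho_t$.

The estimate in [8] is closed by strong log-concavity. Here even the spectral gap can vanish, so we use the almost periodicity of $\psi$ instead. The total dissipation is finite, and hence there are long time windows in which $\psi$ nearly repeats itself and almost nothing is dissipated. We classify all perturbations that dissipate nothing. This step is in the spirit of the invariance principle [12], and our regularization follows the commutator method of [14].

### Main contributions

- We determine the long-time behavior of $q_t$ for every bound state and every $h>0$. This gives a necessary and sufficient condition for relaxation that does not depend on $h$; see Props. 3.2 and 3.3.
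- We show that the condition holds for typical states, and we identify the cells explicitly for non-resonant spectra; see Prop. 3.4.
- We prove exponential relaxation in the presence of moving nodes for finite superpositions in boxes and harmonic traps; see Prop. 3.5.

### Notation convention

We set $\hbar$ and all masses to one by rescaling coordinates. Integrals without a domain are over $\mathbb R^d$. The time-$t$ slice of $C\subset\mathbb R\times\mathbb R^d$ is $C(t)$, and a *slab* is a set $(r,t)\times\mathbb R^d$ with $r,t$ finite. We write $\chi^2(q\|\rho)=\int(q/\rho-1)^2\rho$. The constant $K$ may change from line to line.

## 2. Background

### The guidance equations

Let $\psi_t$ solve $i\partial_t\psi=H\psi$ with $H=-\frac12\Delta+V$. Define the density, current, velocity and score by
$$\rho=|\psi|^2,\qquad j=\operatorname{Im}(\bar\psi\nabla\psi),\qquad v=j/\rho,\qquad s=\nabla\rho/\rho,$$
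with $v=s=0$ where $\rho=0$. The configuration follows
$$dX_t=b_t(X_t)\,dt+h\,dW_t,\qquad b=v+\tfrac{h^2}{2}s. \tag{1}$$
Bohm's dynamics is $h=0$ and Nelson's is $h=1$. The Fokker–Planck equation is
$$\partial_tq=-\nabla\cdot(vq)+\tfrac{h^2}{2}\big(\Delta q-\nabla\cdot(sq)\big). \tag{2}$$
The last bracket vanishes at $q=\rho$. By the continuity equation, $\rho$ therefore solves (2) for every $h$.

### The diffusion out of equilibrium

We use two known facts for $h>0$.

- If $\partial_t\rho+\nabla\cdot(v\rho)=0$ and $\int_0^T\!\int(|v|^2+|s|^2)\rho<\infty$ for all $T$, then (1) has a weak solution $\mathbb P$ whose time marginals are $\rho_t$. This is Carlen's theorem [9], after a linear change of time.
- Weak solutions of (1) with a given initial law, and with $\int_0^T|b_t(X_t)|^2dt<\infty$ almost surely for all $T$, are unique in law [18, Prop. 5.3.10].

An *initial density* means a probability density $q_0=f\rho_0$. The unique solution started from $q_0$ is $f(X_0)\mathbb P$, and its time marginals are
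$$q_t=w_t\rho_t,\qquad w_t(x)=\mathbb E_{\mathbb P}[f(X_0)\mid X_t=x].$$
In particular, $q_0\mapsto q_t$ is a contraction in $L^1$.

## 3. Asymptotic analysis of deviations from the Born rule

### 3.1. Set-up and assumptions

**Assumption 3.1.** Throughout, we assume the following.

1. The set $\Omega\subset\mathbb R^d$ is open and connected, and $V_+\in L^1_{\rm loc}(\Omega)$. The negative part $V_-$ is form-bounded by the Dirichlet operator $-\frac12\Delta$ with relative bound less than one. The operator $H$ has form domain $\mathcal Q=\{\varphi\in H_0^1(\Omega):\int V_+|\varphi|^2<\infty\}$. Functions are extended by zero outside $\Omega$.
2. The function $\psi_0$ is a *bound state*: a unit vector of $L^2$ that lies in $\mathcal Q$ and in the closed span of the eigenfunctions of $H$.

The first condition covers all Coulomb systems. If $H$ has compact resolvent, the second covers every state of finite energy. We can write
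$$\psi_t=\sum_{k\ge1}e^{-iE_kt}\varphi_k,\qquad H\varphi_k=E_k\varphi_k,\qquad \varphi_k\ne0, \tag{3}$$
with finitely or infinitely many distinct $E_k$. The terms are orthogonal for the form inner product, so the series converges in $H^1(\mathbb R^d)$ uniformly in $t$. We will use three consequences.

**(P1)** The map $t\mapsto\psi_t$ is bounded and continuous in $H^1$. Hence $\rho_t,\nabla\rho_t,j_t$ are continuous in $L^1$, and $v_t,s_t$ are bounded in $L^2(\rho_t)$.

**(P2)** We have $\partial_t\rho+\nabla\cdot j=0$ in distributions on $\mathbb R\times\mathbb R^d$. To see this, test the Schrödinger equation against $\zeta\psi_t\in\mathcal Q$ for real $\zeta\in C_c^\infty(\mathbb R^d)$.

**(P3)** The map $t\mapsto\psi_t$ is almost periodic in Bohr's sense. That is, for each integer $k\ge1$ there is $L_k$ such that every interval of length $L_k$ contains a $\tau$ with $\sup_t\|\psi_{t+\tau}-\psi_t\|_{H^1}\le1/k$.

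### 3.2. The role of $h$ and the cells of a wave function

The last bracket in (2) is the Fokker–Planck operator of the Langevin dynamics with equilibrium $\rho_t$. For $q=w\rho$, a formal calculation gives
$$\frac{d}{dt}J_w(t)=-h^2\int|\nabla w_t|^2\rho_t,\qquad J_w(t):=\int w_t^2\rho_t. \tag{4}$$
A perturbation can thus persist if the Langevin term does not act on it. We call a bounded measurable function $a$ on $\mathbb R\times\mathbb R^d$ **frozen** if, in distributions,
$$\nabla(a\rho)=a\nabla\rho,\qquad \partial_t(a\rho)+\nabla\cdot(aj)=0. \tag{5}$$
This notion does not involve $h$. By the second equation and (P1), $t\mapsto a_t\rho_t$ has a version that is weakly continuous in $L^1$. We always use that version.

**Proposition 3.2.** *There is a finite or countable partition of $\mathbb R\times\mathbb R^d$ into **cells** $C_i$, unique up to $\rho\,dx\,dt$-null sets, such that the frozen functions are exactly the bounded functions that are constant on each cell. The masses $m_i=\int_{C_i(t)}\rho_t$ are positive, do not depend on $t$, and sum to one.*

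*If $\psi$ is continuous on $\mathbb R\times\mathbb R^d$, the cells are the connected components of $\{(t,x):\psi_t(x)\neq0\}$.*

See Appx. B.1 for the proof. Connectedness is taken in space-time, so a node that separates space only at isolated times is no obstruction.

### 3.3. The long-time limit for a general bound state

Our main result says that the diffusion remembers only its cell.

**Proposition 3.3.** *For every $h>0$ and every initial density $q_0$, with $p_i=\int_{C_i(0)}q_0$,*
$$\lim_{t\to\infty}\Big\|q_t-\sum_i\frac{p_i}{m_i}\,\mathbb 1_{C_i(t)}\,\rho_t\Big\|_{L^1}=0. \tag{6}$$
*Consequently $\|q_t-\rho_t\|_{L^1}\to\sum_i|p_i-m_i|$. Every initial density relaxes to the Born distribution if and only if $\psi$ has exactly one cell.*

*If there is one cell, then $\mathrm{KL}(q_t\|\rho_t)\to0$ whenever it is finite at $t=0$. Moreover, for every bounded measurable $g$,*
$$\frac1T\int_0^Tg(X_t)\,dt\longrightarrow\sum_k\int g\,|\varphi_k|^2\qquad\text{in probability as }T\to\infty. \tag{7}$$

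The proof is in Appx. B.2. By (7), a single trajectory reproduces the time-averaged quantum statistics.

*Remark.* Props. 3.2 and 3.3 use only (3) and (P1)–(P3), so they also hold for spinor-valued wave functions with these properties. They also apply to singular initial laws such as point masses, provided $\psi_1\ne0$ almost everywhere. Indeed, by Girsanov's theorem, any weak solution in the uniqueness class of §2 has a density at time $1$, and we can start from there.

### 3.4. Typical states have one cell

The next result verifies the criterion without requiring $\psi$ itself to be continuous.

**Proposition 3.4.**

*(i) Let $e_1,\dots,e_N$ be real eigenfunctions that are continuous on $\Omega$. Suppose that their common zero set in $\Omega$ is Lebesgue-null and has connected complement in $\Omega$. Then for every bound state $\psi_0$ and almost every $\alpha\in\mathbb C^N$, the normalization of $\psi_0+\sum_l\alpha_le_l$ has one cell.*

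*(ii) Suppose that $\varphi_k=c_ke_k$ in (3), with $c_k\in\mathbb C$ and $e_k$ real and continuous on $\mathbb R^d$. Suppose also that the numbers $E_k-E_1$, $k\ge2$, are linearly independent over $\mathbb Q$. Then the cells are the sets $\mathbb R\times D$, where $D$ is a component of $\bigcup_k\{e_k\neq0\}$. In particular, there is one cell if some $e_k$ is positive on $\Omega$.*

See Appx. C for the proof. For a Coulomb system on $\mathbb R^d$, with no permutation symmetry imposed, the ground state is continuous and positive whenever it exists [21]. In that case (i) applies with $N=1$, and almost every admixture of the ground state, however small, forces relaxation. The spectrum is simple and non-resonant, as in (ii), for generic confining potentials [19].

### 3.5. Exponential relaxation

For a probability density $\varrho$, let $\lambda(\varrho)\ge0$ be the best constant in the Poincaré inequality
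$$\lambda\operatorname{Var}_\varrho(u)\le\int|\nabla u|^2\varrho,$$
where $u$ ranges over bounded smooth functions with bounded gradient.

**Proposition 3.5.** *For every $h>0$ and every initial density with $\chi^2(q_0\|\rho_0)<\infty$,*
$$\chi^2(q_t\|\rho_t)\le\chi^2(q_0\|\rho_0)\exp\Big(-h^2\int_0^t\lambda(\rho_r)\,dr\Big). \tag{8}$$
*Suppose further that the sum (3) is finite, that $\psi$ has one cell, and that one of the following holds.*

*(a) The set $\Omega$ is bounded and simply connected, and each $\varphi_k|_\Omega$ has a real-analytic extension to a neighborhood of $\overline\Omega$ that vanishes on $\partial\Omega$.*

*(b) We have $\Omega=\mathbb R^d$, and $V$ is a positive definite quadratic form.*

*Then there are $c,L>0$, depending only on $\psi$, such that*
$$\chi^2(q_t\|\rho_t)\le\chi^2(q_0\|\rho_0)\,e^{-ch^2(t-L)}\qquad\text{for all }h>0,\ t\ge0. \tag{9}$$

The proof is in Appx. D. Case (a) includes a particle in a box or a ball. Inequality (8) is the counterpart of the decay estimate in [8]. The main work is to show that $\int_0^t\lambda(\rho_r)\,dr$ grows linearly, although the integrand may vanish infinitely often.

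## 4. Examples

All three examples are one-dimensional, and the first two have $V=x^2/2$.

### Example 1: A transient node

Up to a phase and a constant, $\psi_t=(1+xe^{-it})e^{-x^2/2}$ is a solution. Its zeros are isolated points of space-time with $t\in\pi\mathbb Z$. At those times $\lambda(\rho_t)=0$, but there is only one cell. By Prop. 3.5, relaxation is exponential even if $q_0$ lies on one side of the initial node.

### Example 2: A moving wall

The displaced first excited state has $\rho_t\propto(x-\cos t)^2e^{-(x-\cos t)^2}$. It has two cells of mass $1/2$. If $q_0$ lies on one side of the node, then $\|q_t-\rho_t\|_{L^1}\to1$ for every $h>0$. This state has a nonzero ground-state component. Hence neither "almost every" in Prop. 3.4(i) nor non-resonance in Prop. 3.4(ii) can be dropped.

### Example 3: Gaussian packets

If $\rho_t=\mathcal N(\mu_t,\sigma_t^2)$, then $(X_t-\mu_t)/\sigma_t$ is an Ornstein–Uhlenbeck process run with the clock $S_t=h^2\int_0^t\sigma_r^{-2}dr$. For $q_0=\mathcal N(\mu_0+y\sigma_0,\sigma_0^2)$, this gives
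$$\chi^2(q_t\|\rho_t)=\exp\big(y^2e^{-S_t}\big)-1.$$
For the oscillator ground state, $\sigma_t$ is constant, so the scaling $h^2t$ in (9) is optimal. For a free packet, $\sigma_t^2=\sigma_0^2+t^2/(4\sigma_0^2)$ and $S_\infty=\pi h^2<\infty$. This is the failure found in [11], and it shows that the bound-state assumption cannot simply be omitted.

## 5. Summary and outlook

For bound states, the Bohm–Vigier hypothesis holds for the dynamics (1) exactly when the wave function has one cell. This is the typical case, and the strength of the noise affects only the speed of relaxation.

Three questions remain. (1) Which states with a continuous spectral component relax, if any? (2) What is the rate for infinite superpositions and for Coulomb systems? (3) When does the rate beat $h^2$ as $h\to0$? The last question is related to coarse-grained relaxation for the ODE, which we have not addressed.

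## Appendix A. Preliminary results

Fix $h>0$. A **bounded solution** on a time interval is a real function $w$ with $|w|\le M$ for some $M$, such that $w_t\rho_t$ is weakly continuous in $L^1$ and solves (2) in distributions.

Frozen functions are bounded solutions. By Itô's formula, so is $w_t=\mathbb E_{\mathbb P}[f(X_r)\mid X_t=\cdot\,]$ on $[r,\infty)$ for bounded $f$. The flux $bw\rho$ is integrable on slabs, so testing against cutoff functions shows that $\int w_t\rho_t$ is constant.

### A.1. Smoothing

Let $\gamma\propto\exp(-\sqrt{1+|x|^2})$ be a probability density, and let $\gamma_\varepsilon=\varepsilon^{-d}\gamma(\cdot/\varepsilon)$. Each derivative of $\gamma$ is bounded by a multiple of $\gamma$. At each time, set
$$\rho^\varepsilon=\rho*\gamma_\varepsilon,\qquad \langle g\rangle=\frac{(g\rho)*\gamma_\varepsilon}{\rho^\varepsilon},\qquad R(w,g)=\langle wg\rangle-\langle w\rangle\langle g\rangle.$$
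If $|w|\le M$, then $\langle w\rangle$ is smooth, $|\langle w\rangle|\le M$ and $|\nabla\langle w\rangle|\le2M/\varepsilon$.

**Lemma A.1.** *Fix $t$. Let $|w|\le M$ and $g\in L^2(\rho_t)$, and let $\Phi$ be continuous. As $\varepsilon\to0$,*
$$\Phi(\langle w\rangle)\langle g\rangle\rho^\varepsilon\to\Phi(w)g\rho\ \text{ in }L^1,\qquad \int|R(w,g)|^2\rho^\varepsilon\to0.$$
*The last integral is at most $M^2\int|g|^2\rho$.*

*Proof.* We have
$$|\langle w\rangle-w|\rho\le|(w\rho)*\gamma_\varepsilon-w\rho|+M|\rho^\varepsilon-\rho|,$$
so $\langle w\rangle\to w$ in $L^1(\rho)$. Since also $\langle g\rangle\rho^\varepsilon\to g\rho$ in $L^1$, the first limit follows.

Let $X\sim\rho$ and $Z\sim\gamma$ be independent, and let $Y=X+\varepsilon Z$. Then $\langle g\rangle(Y)=\mathbb E[g(X)\mid Y]$ and
$$R(w,g)(Y)=\mathbb E\big[w(X)\big(g(X)-\langle g\rangle(Y)\big)\,\big|\,Y\big].$$
Conditional expectation is the best $L^2$ predictor, so
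$$\int|R(w,g)|^2\rho^\varepsilon\le M^2\,\mathbb E|g(X)-\tilde g(Y)|^2$$
for every bounded continuous $\tilde g$. The choice $\tilde g=0$ gives the bound. For the limit, let $\varepsilon\to0$ and then let $\tilde g\to g$ in $L^2(\rho)$. ∎

We use the lemma for $g\in\{1,v,s,b\}$. By (P1) and dominated convergence, both limits then also hold on slabs.

### A.2. The energy identity

**Lemma A.2.** *Let $w$ be a bounded solution on $[r,t]$. Set $u=\langle w\rangle$ and $I^\varepsilon=\int|\nabla u|^2\rho^\varepsilon$. Then*
$$J_w(r)-J_w(t)=h^2\lim_{\varepsilon\to0}\int_r^tI^\varepsilon. \tag{10}$$
*In particular, $J_w$ is nonincreasing. Moreover, $\nabla(w\rho)-w\nabla\rho$ is a measure on $(r,t)\times\mathbb R^d$ with total variation at most*
$$h^{-1}\big[(t-r)\big(J_w(r)-J_w(t)\big)\big]^{1/2}.$$

*Proof.* Convolving (2) with $\gamma_\varepsilon$ gives
$$\partial_t(u\rho^\varepsilon)=\nabla\cdot\big(\tfrac{h^2}2\nabla(u\rho^\varepsilon)-\langle wb\rangle\rho^\varepsilon\big),\qquad \partial_t\rho^\varepsilon=\nabla\cdot\big(\tfrac{h^2}2\nabla\rho^\varepsilon-\langle b\rangle\rho^\varepsilon\big).$$
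For fixed $\varepsilon$, both vector fields are bounded in $W^{1,1}$ uniformly in time, and $u,\nabla u$ are bounded. We may therefore integrate
$$\partial_t(u^2\rho^\varepsilon)=2u\,\partial_t(u\rho^\varepsilon)-u^2\partial_t\rho^\varepsilon$$
by parts. Thus $J^\varepsilon=\int u^2\rho^\varepsilon$ is absolutely continuous, with
$$\frac{dJ^\varepsilon}{dt}=-h^2I^\varepsilon+2\int\nabla u\cdot R(w,b)\,\rho^\varepsilon.$$
For $\delta\in(0,1)$, Young's inequality gives
$$\Big|\frac{dJ^\varepsilon}{dt}+h^2I^\varepsilon\Big|\le\delta h^2I^\varepsilon+\frac1{\delta h^2}\int|R(w,b)|^2\rho^\varepsilon. \tag{11}$$
By Lem. A.1, $J^\varepsilon\to J_w$ at every time, and the time integral of the last term tends to zero. Integrating and letting first $\varepsilon\to0$ and then $\delta\to0$ proves (10).

By the same lemma, $\rho^\varepsilon\nabla u=\nabla(u\rho^\varepsilon)-u\langle s\rangle\rho^\varepsilon$ converges in distributions to $\nabla(w\rho)-w\nabla\rho$. Its $L^1$ norm on the slab is at most $[(t-r)\int_r^tI^\varepsilon]^{1/2}$. ∎

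### A.3. Solutions that dissipate little are nearly frozen

**Lemma A.3.** *Suppose that $\sup_t\|\psi_{\tau_k+t}-\psi_t\|_{H^1}\to0$. Let $w^k$ be bounded solutions on $[\tau_k-k,\tau_k+k]$ with $|w^k|\le M$ and*
$$J_{w^k}(\tau_k-k)-J_{w^k}(\tau_k+k)\to0.$$
*Then a subsequence of the shifts $\tilde w^k_t=w^k_{\tau_k+t}$ converges to a frozen function, in $L^1(\rho\,dx\,dt)$ on every slab.*

*Proof.* Let $\rho^k,j^k$ be the corresponding shifts of $\rho,j$, and let $q^k=\tilde w^k\rho^k$. Fix a slab. On it, $(\rho^k,\nabla\rho^k,j^k)\to(\rho,\nabla\rho,j)$ in $L^1$. By Lem. A.2,
$$\nabla q^k-\tilde w^k\nabla\rho^k\to0\quad\text{in total variation}. \tag{12}$$
Hence the measures $\nabla q^k$ are bounded, and $\|q^k-q^k*\gamma_\varepsilon\|_{L^1}\le K\varepsilon$ uniformly in $k$.

For fixed $\varepsilon$, equation (2) shows that the functions $q^k*\gamma_\varepsilon$ are uniformly bounded and Lipschitz in $(t,x)$. They are dominated by $M\rho^k*\gamma_\varepsilon$, which converges in $L^1$. By the Arzelà–Ascoli theorem they are precompact in $L^1$, and therefore so is $(q^k)$.

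A diagonal subsequence of $q^k$ thus converges on every slab to some $a\rho$ with $|a|\le M$. Since
$$|\tilde w^k-a|\rho\le|q^k-a\rho|+M|\rho^k-\rho|,$$
we have $\tilde w^k\to a$ in $L^1(\rho\,dx\,dt)$. Both $\nabla\rho$ and $j$ vanish where $\rho$ does, so $\tilde w^k\nabla\rho^k\to a\nabla\rho$ and $\tilde w^kj^k\to aj$ in $L^1$. Now (12) gives the first equation in (5). Passing to the limit in (2) then gives the second. ∎

## Appendix B. Proofs of Prop. 3.2 and Prop. 3.3

### B.1. Proof of Prop. 3.2

**Step 1: Frozen functions form an algebra.** Let $a$ be frozen and let $u=\langle a\rangle$. Convolving (5) and (P2) with $\gamma_\varepsilon$ yields
$$\nabla u=R(a,s),\qquad \rho^\varepsilon\big(\partial_tu+\langle v\rangle\cdot\nabla u\big)=-\nabla\cdot\big(R(a,v)\rho^\varepsilon\big).$$
By the first identity, Lem. A.1 and (10), the function $J_a$ is constant. For smooth $\Phi$, the two identities give
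$$\nabla\big(\Phi(u)\rho^\varepsilon\big)-\Phi(u)\langle s\rangle\rho^\varepsilon=\Phi'(u)R(a,s)\rho^\varepsilon,$$
$$\partial_t\big(\Phi(u)\rho^\varepsilon\big)+\nabla\cdot\big(\Phi(u)\langle v\rangle\rho^\varepsilon\big)=-\nabla\cdot\big(\Phi'(u)R(a,v)\rho^\varepsilon\big)+\Phi''(u)R(a,s)\cdot R(a,v)\rho^\varepsilon.$$
The right sides tend to zero in distributions by Lem. A.1, so $\Phi(a)$ is frozen. By polarization, products of frozen functions are frozen.

Bounded pointwise limits of frozen functions are also frozen. Hence the sets with frozen indicators form a $\sigma$-algebra $\Sigma$, and the frozen functions are exactly the bounded $\Sigma$-measurable functions. The mass $m(C)=\int_{C(t)}\rho_t$ does not depend on $t$, and it defines a probability measure on $\Sigma$.

**Step 2: The measure $m$ is purely atomic.** By Lem. A.3 with $\tau_k=0$, every uniformly bounded sequence of frozen functions has a subsequence that converges in $L^1(m)$. A nonatomic part of $m$ would carry a Rademacher sequence, which has no such subsequence. We take the cells to be the atoms.

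Let $a^i$ be the weakly continuous version of $\mathbb 1_{C_i}$. At every time, $a^i\ge0$, $\sum_ia^i\le1$ and $\int a^i_t\rho_t=m_i=J_{a^i}(t)$. Thus, for every $t$, the $a_t^i$ are the indicators of a partition $\{C_i(t)\}$, up to $\rho_t$-null sets.

**Step 3: Continuous wave functions.** Let $a$ be frozen, and consider a cylinder $(r,t)\times B$, with $B$ a ball, whose closure lies in $\{\rho>0\}$. There $\rho$ is bounded above and below. The product rule for $a=(a\rho)/\rho$ gives $\nabla a=0$, so $a$ depends only on time in the cylinder.

Take a nonzero $0\le\zeta\in C_c^\infty(B)$ and set $\mu=\int\zeta\rho>0$. Equations (5) and (P2) give $(a\mu)'=a\mu'$, so $a$ is constant in the cylinder. Hence $a$ is constant on each component of $\{\rho>0\}$.

Conversely, let $C$ be such a component. Choose a smooth convex $\beta$ with $\beta=0$ on $[0,1]$ and $\beta'=1$ on $[2,\infty)$, and set $\beta_\delta=\delta\beta(\cdot/\delta)$. Since $\psi$ is locally bounded, $\nabla\rho$ and $j$ lie in $L^2_{\rm loc}$. Mollifying (P2) therefore justifies the chain rules
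$$\nabla\beta_\delta(\rho)=\beta_\delta'(\rho)\nabla\rho,\qquad \partial_t\beta_\delta(\rho)+\nabla\cdot\big(\beta_\delta'(\rho)j\big)=\beta_\delta''(\rho)\nabla\rho\cdot j.$$
All terms are supported in the closed set $\{\rho\ge\delta\}$, near which $\mathbb 1_C$ is locally constant. Both identities thus remain true with $\mathbb 1_C$ inserted in every term. Finally,
$$|\beta''_\delta(\rho)\nabla\rho\cdot j|\le K\,\mathbb 1_{\{0<\rho\le2\delta\}}|s||v|\rho,$$
which tends to zero in $L^1$ on slabs. Letting $\delta\to0$ shows that $\mathbb 1_C$ is frozen. ∎

### B.2. Proof of Prop. 3.3

We first prove decay uniformly in the starting time.

**Lemma B.1.** *For all $M,\delta>0$, there is $T$ with the following property. If $z$ is a bounded solution on $[r,\infty)$ with $|z|\le M$ and $\int z_ra^i_r\rho_r=0$ for all $i$, then $J_z(r+T)\le\delta$.*

*Proof.* The orthogonality persists in time. Indeed, $J_{z+\eta a^i}$ is nonincreasing and $J_{a^i}$ is constant, so
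$$J_z(t)+2\eta\int z_ta^i_t\rho_t\le J_z(r)\qquad\text{for all }\eta\in\mathbb R.$$
This forces $\int z_ta_t^i\rho_t=0$ for all $t\ge r$.

Suppose that the lemma fails. With $L_k$ from (P3) and $T_k=k(L_k+2k)$, there are then solutions $z^k$, started at times $r_k$, with $J_{z^k}(r_k+T_k)>\delta$. Divide $[r_k,r_k+T_k]$ into $k$ equal intervals. On one of them, $J_{z^k}$ drops by at most $M^2/k$. That interval contains a window $[\tau_k-k,\tau_k+k]$ with $\tau_k$ as in (P3).

Apply Lem. A.3 to $z^k$ and to each $a^i$, and take a diagonal subsequence. The shifts of $z^k$ converge to a frozen function $z$. The shifts of $a^i$ converge to the indicators of disjoint sets $D_i\in\Sigma$. Passing to the limit in integrals over $(0,1)\times\mathbb R^d$ gives
$$m(D_i)=m_i,\qquad \int_{D_i}z\,dm=0,\qquad \int z^2\,dm\ge\delta.$$

Since $\sum_im_i=1$, the sets $D_i$ partition the collection of cells. Therefore
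$$\sum_im_i^2=\sum_i\Big(\sum_{C_l\subset D_i}m_l\Big)^2\ge\sum_lm_l^2,$$
and the inequality would be strict if some $D_i$ contained two cells. So each $D_i$ is a single cell, on which $z$ is constant. This constant is zero, which contradicts $\int z^2dm\ge\delta$. ∎

**Proof of (6).** Both terms in (6) are $L^1$ contractions of $q_0$, so we may assume that $f=q_0/\rho_0$ is bounded. Then $z=w-\sum_i(p_i/m_i)a^i$ is a bounded solution that satisfies the hypothesis of Lem. B.1 with $r=0$. The norm in (6) is at most $J_z(t)^{1/2}$, which tends to zero.

The formula for $\lim\|q_t-\rho_t\|_{L^1}$ follows. If there are several cells, the choice $q_0=a_0^1\rho_0/m_1$ makes this limit positive.

**Relative entropy.** Suppose that there is one cell, and let $\Phi(x)=x\log x-x+1\ge0$. By (6), $w_t(X_t)\to1$ in $\mathbb P$-probability. Jensen's inequality gives
$$\Phi(w_t(X_t))\le\mathbb E_{\mathbb P}[\Phi(f(X_0))\mid X_t],$$
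so the left side is uniformly integrable. Its mean $\mathrm{KL}(q_t\|\rho_t)$ therefore tends to zero.

**Proof of (7).** Apply Lem. B.1 to $z_t=\mathbb E_{\mathbb P}[g(X_r)\mid X_t=\cdot\,]-\int g\rho_r$. Uniformly in $r$,
$$|\operatorname{Cov}_{\mathbb P}(g(X_r),g(X_t))|\le\|g\|_\infty J_z(t)^{1/2}\to0\qquad\text{as }t-r\to\infty.$$
Hence the variance of the time average tends to zero. By (3), its mean $T^{-1}\int_0^T\!\int g\rho_t$ tends to $\sum_k\int g|\varphi_k|^2$. This proves (7) under $\mathbb P$, and hence under the absolutely continuous law $f(X_0)\mathbb P$. ∎

## Appendix C. Proof of Prop. 3.4

We say that a set $A\subset\mathbb R^d$ *splits* $\varphi\in H^1(\mathbb R^d)$ if $\nabla(\mathbb 1_A|\varphi|^2)=\mathbb 1_A\nabla|\varphi|^2$.

**Lemma C.1.** *Let $\varphi$ lie in the $H^1$ closure of $\{\psi_t\}$, and let $C$ be a cell. There are times $t_k$ and a set $A$ that splits $\varphi$, such that $\psi_{t_k}\to\varphi$ in $H^1$ and $\mathbb 1_{C(t_k)}\rho_{t_k}\to\mathbb 1_A|\varphi|^2$ in $L^1$.*

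*Proof.* By (5), $C(t)$ splits $\psi_t$ for almost every $t$. By (P1), we can choose such times with $\psi_{t_k}\to\varphi$. The functions $\mathbb 1_{C(t_k)}\rho_{t_k}$ are bounded in $W^{1,1}$ and dominated by a sequence that converges in $L^1$. By Rellich's theorem, a subsequence converges in $L^1$. As in Lem. A.3, the indicators converge in $L^1(|\varphi|^2)$, and the splitting identity passes to the limit. ∎

**Lemma C.2.** *Suppose that $A$ splits $\varphi$. Let $e\in H^1$ be real, and continuous and nonzero on the closure of a ball $B$. Set $F=\varphi/e\in W^{1,1}(B)$. If*
$$\liminf_{n\to\infty}\ n\int_{B\cap\{|F|<1/n\}}|\nabla F|=0, \tag{13}$$
*then the indicator of $A\cap\{\varphi\ne0\}$ is almost everywhere constant on $B$.*

*Proof.* Apply the chain rule to $(\mathbb 1_A|\varphi|^2+\delta)^{1/2}$ and let $\delta\to0$. This gives $\nabla(\mathbb 1_A|\varphi|)=\mathbb 1_A\nabla|\varphi|\in L^2$. Multiplying by $1/|e|\in H^1(B)$ shows that $g=\mathbb 1_A|F|$ satisfies $\nabla g=\mathbb 1_A\nabla|F|$.

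The functions $\min(ng,1)$ converge in $L^1(B)$ to the indicator in question. By (13), their gradients tend to zero in $L^1(B)$ along a subsequence. ∎

### Proof of (i)

Let $\varphi=\psi_0+\sum_l\alpha_le_l$. Cover the connected set $U=\bigcup_l\{x\in\Omega:e_l(x)\ne0\}$ by countably many balls, each with closure in one of the sets of this union.

On such a ball $B$, we have $F=\varphi/e_l=\alpha_l+G$, where $G$ does not depend on $\alpha_l$. Hence
$$\int_{\mathbb C}\Big(n\int_{B\cap\{|F|<1/n\}}|\nabla F|\Big)\,d\alpha_l=\frac\pi n\int_B|\nabla G|\longrightarrow0.$$
By Fatou's lemma and Fubini's theorem, for almost every $\alpha$, condition (13) holds on all the balls.

Fix such an $\alpha$ and a cell of the state $\varphi/\|\varphi\|_{L^2}$. Lem. C.1 gives a set $A$ that splits $\varphi$ and carries the mass of this cell. By Lem. C.2, the indicator of $A\cap\{\varphi\neq0\}$ is constant on $U$. The mass is positive, so the constant is one. Since $U$ has full measure in $\Omega$, the cell has mass one. ∎

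### Proof of (ii)

Let $U=\bigcup_k\{e_k\neq0\}$, and let $D$ be a component of $U$.

**Step 1: The set $\mathbb R\times D$ belongs to $\Sigma$.** Each partial sum of (3) is continuous and vanishes outside $\mathbb R\times U$. By Step 3 of Appx. B.1, the function $\mathbb 1_D$ satisfies (5) for this partial sum. Convergence in $H^1$ gives (5) for $\psi$. Averaging in time shows that $m(\mathbb R\times D)=\sum_k\int_D|\varphi_k|^2>0$. Every cell lies in one such set.

**Step 2: Random phases.** Let the $\theta_k$ be independent and uniform on $[0,2\pi)$, and let $\varphi=\sum_kc_ke^{i\theta_k}e_k$. By Kronecker's theorem, a unimodular multiple of $\varphi$ lies in the $H^1$ closure of $\{\psi_t\}$.

Fix a ball $B$ with closure in some $\{e_l\ne0\}$. We claim that $F=\varphi/e_l$ almost surely satisfies (13). Write $F=c_le^{i\theta_l}+G$, where $G$ is independent of $\theta_l$, and set $\kappa=|c_l|>0$. Given $G$, the probability that $|F(x)|<1/n$ is at most $1/(n\kappa)$, and it is zero unless $\big||G(x)|-\kappa\big|<1/n$. Therefore
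$$\limsup_{n\to\infty}\ \mathbb E\Big[n\int_{B\cap\{|F|<1/n\}}|\nabla F|\ \Big|\ G\Big]\le\frac1\kappa\int_{B\cap\{|G|=\kappa\}}|\nabla G|.$$
By Fatou's lemma, it suffices to show that the right side vanishes almost surely. We divide $B$ according to the number of indices $k\ne l$ with $e_k(x)\neq0$.

- If there is none, then $G(x)=0$ and $|G(x)|\ne\kappa$.
- On the set where $k$ is the only such index, $G$ is a real multiple of $c_ke^{i\theta_k}$. The condition $|G|=\kappa$ leaves two possible values of $G$. The gradient of a Sobolev function vanishes almost everywhere on each level set.
- If there are at least two, then for almost every such $x$ the series for $G(x)$ converges almost surely. We can write $G(x)=\beta e^{i\theta_k}+S$, where $\beta\ne0$ and $S$ is independent of $\theta_k$. Since $S$ contains another nonzero term with a uniform phase, $S\neq0$ almost surely. Given $S\ne0$, at most two values of $\theta_k$ give $|G(x)|=\kappa$. By Fubini's theorem, this part of $\{|G|=\kappa\}$ is almost surely null.

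This proves the claim.

**Step 3: Conclusion.** Fix phases for which (13) holds on a countable cover of $U$ by such balls. Let $C\subset\mathbb R\times D$ be a cell, and take $A$ and $t_k$ from Lem. C.1. Up to a null set, $A\cap\{\varphi\ne0\}$ lies in $D$, and it has positive measure. By Lem. C.2, it has full measure in $D$. Hence
$$m(C)=\int_D|\varphi|^2=\lim_k\int_D\rho_{t_k}=m(\mathbb R\times D),$$
and so $C=\mathbb R\times D$. ∎

## Appendix D. Proof of Prop. 3.5

We use three standard facts. Log-concave probability densities satisfy a Poincaré inequality [4]. Poincaré inequalities tensorize. They are also preserved when the density is multiplied by a function bounded above and away from zero.

### D.1. Proof of (8)

Tensorization, applied to $u(X+\varepsilon Z)$, gives
$$\lambda(\rho_t^\varepsilon)\ge\lambda_\varepsilon(t):=\big(\lambda(\rho_t)^{-1}+\varepsilon^2\lambda(\gamma)^{-1}\big)^{-1},$$
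where $\lambda_\varepsilon(t)=0$ if $\lambda(\rho_t)=0$. Let $z$ be a bounded solution with $\int z\rho=0$. Then $\langle z\rangle$ has mean zero under $\rho^\varepsilon$, so $I^\varepsilon\ge\lambda_\varepsilon J^\varepsilon$. By (11) and Grönwall's inequality,
$$J^\varepsilon(t)\le J^\varepsilon(0)\exp\Big(-(1-\delta)h^2\int_0^t\lambda_\varepsilon\Big)+\frac1{\delta h^2}\int_0^t\!\!\int|R(z,b)|^2\rho^\varepsilon.$$
Let $\varepsilon\to0$ and then $\delta\to0$. To obtain (8), approximate $f-1$ in $L^2(\rho_0)$ by bounded functions of mean zero, and use that conditional expectation contracts $L^2$. ∎

### D.2. A Poincaré inequality for analytic weights

We need Hironaka's resolution theorem in the following form [23, Thm. 2.3].

> Let $f\not\equiv0$ be real-analytic near $x_0\in\mathbb R^d$. There are a neighborhood $U$ of $x_0$, a $d$-dimensional analytic manifold $\tilde U$ and a proper analytic map $\pi:\tilde U\to U$ that is a diffeomorphism over $\{f\neq0\}$. Each point of $\tilde U$ is the center of a chart in which $f\circ\pi$ and $\det D\pi$ are monomials times nonvanishing analytic functions.

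By unique factorization of analytic germs, each analytic factor of $f$ also pulls back to this form near the center of the chart.

**Lemma D.1.** *In case (a) or (b), let $\varphi$ be a normalized linear combination of the $\varphi_k$. If $\Omega_\varphi=\{x\in\Omega:\varphi(x)\neq0\}$ is connected, then $\lambda(|\varphi|^2)>0$.*

*Proof.* Write $\varrho=|\varphi|^2$, and let $u$ range over bounded smooth functions with bounded gradient.

**Step 1: Bounded regions.** Call an open set $O\subset\Omega_\varphi$ *good* if
$$\inf_{c\in\mathbb R}\int_O(u-c)^2\varrho\le K_O\int|\nabla u|^2\varrho\qquad\text{for all }u.$$
Balls with closure in $\Omega_\varphi$ are good. The union of two intersecting good sets is good, because their intersection has positive mass.

Resolve the analytic extension of $\varrho$ near a point $x_0\in\overline\Omega$. Cover the preimage of a small closed ball around $x_0$ by finitely many relatively compact coordinate cubes. The images of their open orthants cover the ball up to a null set. Each image is connected and avoids the zeros of the extension. It therefore avoids $\partial\Omega$, and lies either in $\Omega_\varphi$ or outside $\Omega$.

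On an orthant, $\pi$ is injective, and the pulled-back density is comparable to a log-concave monomial $\prod_i|y_i|^{\alpha_i}$ with $\alpha_i\ge0$. Also $|\nabla(u\circ\pi)|\le K|\nabla u|\circ\pi$. Hence the images that lie in $\Omega$ are good.

By compactness, finitely many good sets cover $\Omega\cap\{|x|\le R\}$ up to a null set. Since $\Omega_\varphi$ is connected, we can join them by finite chains of balls. For every $R$, we obtain
$$\inf_c\int_{|x|\le R}(u-c)^2\varrho\le K_R\int|\nabla u|^2\varrho. \tag{14}$$
This settles case (a).

**Step 2: The tail in case (b).** After a linear change of variables, $\varrho=|P|^2e^{-|x|^2}$ for a polynomial $P$. Under the inversion $x=z/|z|^2$,
$$\varrho\,dx=Q(z)\,|z|^{-2N}e^{-1/|z|^2}dz$$
for a nonzero polynomial $Q$ and an integer $N$. Resolve $Q(z)|z|^2z_1\cdots z_d$ at $z=0$. In a small chart centered at a point of $\pi^{-1}(0)$, the pulled-back density is bounded and has the form
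$$\mu(y)=e^{g(y)}\prod_i|y_i|^{\alpha_i}\,e^{-|x|^2},\qquad g\text{ analytic},\quad\alpha_i\in\mathbb Z.$$

Let $\xi=\sum_iy_i\partial_{y_i}$. The function $|z|^2$ is a nonconstant monomial times a nonvanishing function. After shrinking the chart, we thus have $\frac12\le\xi\log|z|^2\le K$. Similarly, $|\xi z_i|\le K|z_i|$, which gives $|\xi x|\le K|x|$. Since $-\xi|x|^2=|x|^2\,\xi\log|z|^2$, we find, off the coordinate hyperplanes,
$$\nabla_y\cdot(\mu y)\ge\big(\tfrac12|x|^2-K\big)\mu,\qquad |\xi u|\le K|x||\nabla u|.$$

Let $0\le\zeta\le1$ be smooth with compact support in the chart. The integral of $\nabla_y\cdot(\zeta u^2\mu y)$ over each orthant is zero, because the flux through $\{|y_i|=\eta\}$ is $O(\eta)$. Hence
$$\tfrac12\int\zeta|x|^2u^2\mu\,dy\le K\int_{\operatorname{supp}\zeta}u^2\mu\,dy+K\int\zeta|x||u||\nabla u|\,\mu\,dy.$$
By Young's inequality, the left side is at most $K\int(u^2+|\nabla u|^2)\varrho\,dx$.

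Since $\pi$ is proper, finitely many such cutoffs have sum at least one on the preimage of a neighborhood of $z=0$. For all large $R$, it follows that
$$\int_{|x|>R}u^2\varrho\le\frac K{R^2}\int(u^2+|\nabla u|^2)\varrho,$$
with $K$ independent of $R$. Choose $R$ with $R^2\ge2K$, and apply this to $u-c$, where $c$ is the minimizer in (14). Adding (14) completes the proof. ∎

### D.3. Proof of (9)

**Step 1: Almost every time slice is connected.** The set $Z=\{\psi=0\}\cap(\mathbb R\times\Omega)$ is a proper real-analytic subset of $\mathbb R\times\Omega$. By Prop. 3.2, its complement there is connected.

Suppose that $Z$ has dimension $d$. Then it is a smooth hypersurface near some point. Since the complement is connected, there is a loop that meets $Z$ only at that point, transversally. However, a real-analytic set has a fundamental class in Borel–Moore homology with coefficients in $\mathbb Z/2$ [7]. Its intersection number with a contractible loop is therefore even. As $\mathbb R\times\Omega$ is simply connected, this is a contradiction.

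Thus $Z$ has zero $d$-dimensional Hausdorff measure. By Eilenberg's inequality, $Z(t)$ has zero $(d-1)$-dimensional measure for almost every $t$. A relatively closed set with this property does not disconnect $\Omega$. So $\Omega_{\psi_t}$ is connected for almost every $t$.

**Step 2: The gap is bounded below on an open set of states.** Let $\mathbb T$ be the closure of $\{\psi_t\}$. It is a finite-dimensional torus in which every forward orbit is dense. Let $\mathcal G$ be the set of $\varphi\in\mathbb T$ for which $\Omega_\varphi$ is connected.

Each $\Omega_\varphi$ is open and dense in $\Omega$. Hence $\varphi\in\mathcal G$ exactly when every two rational balls in $\Omega$ are joined by a path in $\Omega_\varphi$. For each pair of balls, this is an open condition on $\varphi$. By Step 1, $\mathcal G$ is therefore a dense $G_\delta$ subset of $\mathbb T$.

The function $\Lambda(\varphi)=\lambda(|\varphi|^2)$ is an infimum of Rayleigh quotients, so it is upper semicontinuous. By Lem. D.1, the closed sets $\{\Lambda\ge1/n\}$ cover $\mathcal G$. By Baire's theorem, one of them has nonempty interior. We can thus choose a continuous $\ell\not\equiv0$ on $\mathbb T$ with $0\le\ell\le\Lambda$.

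**Step 3: Conclusion.** The open sets $\{\varphi:\int_0^L\ell(e^{-irH}\varphi)\,dr>0\}$ increase with $L$ and cover $\mathbb T$. By compactness, there are $L,c>0$ such that this integral is at least $cL$ for every $\varphi\in\mathbb T$. Hence
$$\int_0^t\lambda(\rho_r)\,dr\ge cL\lfloor t/L\rfloor\ge c(t-L),$$
and (9) follows from (8). ∎
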